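# A Square-Root Law for Multi-Directional Context Sets, with Applications to Universal Compression and Denoising

Claude

*Autonomous unpublished manuscript*

***Abstract*— A context tree with $s$ leaves over a $q$-ary alphabet describes a family of sources with $(q-1)s$ free parameters. We ask for the corresponding number when the contexts surround the current symbol, as they do in denoising. For stationary positive sources it is at most $(q-1)\sqrt s$, and we determine the bi-directional context sets that attain this bound. The bound holds for any number of directions on any lattice $\mathbb Z^D$, with or without a tree representation. Arbitrary merging of contexts raises it by a factor of at most $\sqrt2$. We also show that the smallest uni-directional and bi-directional context sets of a source have sizes $t\le s\le t^4$, with both exponents optimal. As applications, the class of all sources with $s$ bi-directional contexts has minimax coding regret $\Theta(\sqrt s\log n)$ for $s\le n^{2-\epsilon}$, and noisy data from this class can be denoised in polynomial time with vanishing excess loss even when $s$ is nearly $n^2$.**

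## I. Introduction

We begin with the parameter count in the classical framework [1]. Let $\mathcal X=\{0,\ldots,q-1\}$, $q\ge2$. A *source* will mean a stationary law on $\mathcal X^{\mathbb Z}$ under which every finite string has positive probability. Any assignment of positive next-symbol distributions to the $s$ leaves of a context tree defines a source. The tree therefore has $(q-1)s$ free parameters, and this number governs the cost of learning and of universal coding.

Ordentlich, Weinberger, and Weissman [2] introduced context sets that extend in several directions (see also [3]). In their denoising application a context is a pair of strings $(\mathbf s_\ell,\mathbf s_r)$. We write all strings in time order. A past $x=\cdots z_{-2}z_{-1}$ and a future $y=z_1z_2\cdots$ then have this context if $x$ ends with $\mathbf s_\ell$ and $y$ begins with $\mathbf s_r$. A finite set $\mathcal S$ of contexts is *valid* if every $(x,y)$ has exactly one context in $\mathcal S$. Let $\mathcal M(\mathcal S)$ be the family of sources for which the law of $Z_0$, given all other symbols, depends only on the context. How many free parameters does $\mathcal M(\mathcal S)$ have?

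The conditional laws can no longer be chosen independently. For the full set $\mathcal X^k\times\mathcal X^k$ it is classical that one obtains the Markov chains of order $k$ [4], which have $(q-1)q^k$ parameters. This says little about variable-length sets, for which $q^k$ can be far larger than $|\mathcal S|$. Csiszár and Talata [5] observe that no simple formula is available for the number of free parameters of a Markov random field, and penalize by the number of contexts instead. Löcherbach and Orlandi [6] also set the constraints aside when estimating variable neighborhoods. Van Enter, Le Ny, and Paccaut [7] note that the relation between one-sided and two-sided variable-length models appears not to have been examined. We know of no earlier general bound of smaller order than $|\mathcal S|$.

In this work, we prove the sharp bound $(q-1)\sqrt{|\mathcal S|}$, first for two directions and then in general (Section II). We next determine how far the uni-directional and bi-directional descriptions of one source can differ in size (Section III). Finally, we show that the square root governs compression and denoising even when $\mathcal S$ is unknown (Sections IV and V). All results concern sources that follow a context set exactly.

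## II. Sources on context sets: Definition and dimension

Call a source $P$ *local* if it lies in some $\mathcal M(\mathcal S)$. Its conditional law $\gamma(a|x,y)$ at the origin is positive, and is specified by the log-odds
$$G_P(x,y)[a]=\ln\frac{\gamma(a|x,y)}{\gamma(0|x,y)},\qquad a\ne0 .$$
For a nonempty string $w$, let $G_w(x,y)[a]$ be the number of occurrences of $w$ covering the origin in $xay$, minus the corresponding number in $x0y$. Let $\mathcal G$ be the linear span of the $G_w$, and let $N_w(z^n)$ count the occurrences of $w$ in $z^n$. The first lemma is a form of the standard correspondence between Markov and Gibbs measures [4].

*Lemma 2.1:* The map $P\mapsto G_P$ is a bijection from the local sources onto $\mathcal G$. If $G_P=\sum_w\theta_wG_w$, where $|w|\le k+1$ and $k\ge1$, then $P$ is Markov of order $k$, and for $n\ge k$
$$P(z^n)=\mu(z_1^k)\,\nu(z_{n-k+1}^n)\,\lambda^{-n}\exp\sum_w\theta_wN_w(z^n),\tag{1}$$
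with positive $\mu,\nu,\lambda$.

*Proof of Lemma 2.1:* Given $\theta$, assign to the transition from $z_0^{k-1}$ to $z_1^k$ the weight $\exp\sum\theta_w$, where $w$ runs over the suffixes of $z_0^k$. The resulting matrix is primitive. Its Perron eigenvalue and eigenvectors define an ergodic chain $P'$ of the form (1), whose log-odds function is $\sum\theta_wG_w$.

Conversely, let $P$ be local with context strings of length at most $k$, and put $\phi(z_0^k)=\ln[\gamma(z_0|0^k,z_1^k)/\gamma(0|0^k,z_1^k)]$. If $z^n$ begins and ends with $k$ zeros, resetting its symbols to zero from left to right gives
$$\ln [P(z^n)/P(0^n)]=\sum_i\phi(z_i^{i+k}).\tag{2}$$
Hence $G_P=\sum_{|w|=k+1}\phi(w)G_w\in\mathcal G$.

Finally, $\gamma$ determines the probability of any block given the $k$ symbols on each side of it. This probability is within a factor $(\min\gamma)^{\pm2k}$ of the unconditional one. Thus $G_P=G_{P'}$ implies $P\le CP'$ for a constant $C$, and the ergodicity of $P'$ gives $P=P'$. □

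It follows that $\mathcal M(\mathcal S)$ is parameterized by the linear space $V(\mathcal S)$ of those $G\in\mathcal G$ that are constant on each context. We write $d(\mathcal S)=\dim V(\mathcal S)$.

The identities $\sum_bG_{bw}=\sum_bG_{wb}=G_w$ and $\sum_bG_b=0$ allow us to rewrite any $G\in\mathcal G$, without lengthening its strings, as $\sum\theta_wG_w$ with $\theta_w=0$ whenever $w$ begins or ends with $0$. Given this form, call a string $u$, possibly empty, a *core* of $G$ if $\theta_{aub}\ne0$ for some symbols $a,b$. A core is *maximal* if it is not a proper substring of another core. A function without cores is the constant vector $(\theta_a)_{a\ne0}$.

*Lemma 2.2:* If $u$ is not a proper substring of a core of $G$, then for all $x,y$ and all $a,b\ne0$,
$$G(x,uby)[a]-G(x,u0y)[a]=\theta_{aub}=G(xau,y)[b]-G(x0u,y)[b].$$

*Proof of Lemma 2.2:* Each outer expression is a second difference of occurrence counts with respect to the two sites flanking $u$. Only occurrences covering both sites contribute. By hypothesis, such an occurrence with a nonzero coefficient begins and ends at these sites. The difference is therefore $\theta_{aub}-\theta_{0ub}-\theta_{au0}+\theta_{0u0}=\theta_{aub}$. □

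Applying the lemma to a longest core shows that if $G(x,\cdot)$ vanishes for a single $x$, or $G(\cdot,y)$ vanishes for a single $y$, then all its coefficients vanish. In particular, the coefficients are unique.

A finite prefix-closed set $F$ is the set of internal nodes of a full $q$-ary tree with $\tau(F)=1+(q-1)|F|$ leaves, which we call the leaves of $F$. The same applies to suffix-closed sets, read backward. If $F$ is closed under taking substrings, let $\mathcal S_F$ assign to $(x,y)$ the shortest suffix of $x$ outside $F$ and the shortest prefix of $y$ outside $F$. This set is valid and has $\tau(F)^2$ contexts.

*Theorem 2.3:* Every valid bi-directional context set satisfies
$$d(\mathcal S)\le(q-1)\sqrt{|\mathcal S|}.$$
Equality holds if and only if $\mathcal S=\mathcal S_F$ for a finite substring-closed set $F$.

*Proof of Theorem 2.3:* Let $\mathcal R$ consist of the strings that have no right string $\mathbf s_r$ of $\mathcal S$ as a prefix. Let $\mathcal L$ consist of those that have no left string $\mathbf s_\ell$ as a suffix. These sets are finite, and are prefix-closed and suffix-closed, respectively. Every context extends exactly one pair consisting of a leaf of $\mathcal L$ and a leaf of $\mathcal R$, and by validity every such pair is extended. Hence
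$$\tau(\mathcal L)\,\tau(\mathcal R)\le|\mathcal S|.\tag{3}$$

Let $u$ be a maximal core of $G\in V(\mathcal S)$. Suppose that some context has $\mathbf s_r$ as a prefix of $u$, and let $x$ end with its $\mathbf s_\ell$. All pairs $(x,uby)$ then have this context, so Lemma 2.2 gives $\theta_{aub}=0$ for all $a,b$, a contradiction. The same argument applies on the left. Thus
$$\text{every maximal core of every }G\in V(\mathcal S)\text{ lies in }\mathcal L\cap\mathcal R.\tag{4}$$
Consequently, $G\in V(\mathcal S)$ is zero if its coefficients $\theta_a$ and $\theta_{aub}$, $u\in\mathcal L\cap\mathcal R$, are zero. This gives
$$d(\mathcal S)\le(q-1)\,\tau(\mathcal L\cap\mathcal R)\le(q-1)\sqrt{\tau(\mathcal L)\tau(\mathcal R)}\le(q-1)\sqrt{|\mathcal S|}.$$
Equality forces $\mathcal L=\mathcal R$, so that this set $F$ is substring-closed. It also forces equality in (3), so that $\mathcal S=\mathcal S_F$.

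Conversely, let $F$ be substring-closed, $u\in F$, and $a,b\in\mathcal X$. In an occurrence of $aub$ covering the origin, the part to the right of the origin has all its proper prefixes in $F$. Whether $y$ begins with this part is therefore decided by the shortest prefix of $y$ outside $F$. The left part is treated symmetrically, so
$$G_{aub}\in V(\mathcal S_F)\qquad(u\in F,\ a,b\in\mathcal X).\tag{5}$$
Those with $a,b\neq0$, together with the constants, span a space of dimension $(q-1)\tau(F)$. □

*Example 2.4:* The six-context binary set of [2, Example 2.2] has both $0$ and $1$ among its left strings and among its right strings. Hence $\mathcal L$ and $\mathcal R$ contain only the empty string. Its sources are exactly the first-order Markov chains, which four contexts already describe.

**The general multi-directional case.** With three or more directions a valid context set need not have a tree representation [2], and the trees $\mathcal L$ and $\mathcal R$ have no evident analogue. The bound nevertheless survives.

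Let $\Gamma\subset\mathbb Z^D\setminus\{0\}$ be finite, and partition $\mathcal X^\Gamma$ into $s$ classes. Consider the stationary positive fields on $\mathbb Z^D$ whose conditional law at the origin, given all other sites, depends only on the class. Let $d$ be the dimension of the span of their log-odds functions, and put $e=d/(q-1)$.

*Theorem 2.5:*

(a) If each class is obtained by fixing the symbols at some set of sites, then $e^2\le s$. For $D=1$ it suffices that each class be the product of a set of pasts and a set of futures.

(b) For an arbitrary partition, $e(e+1)/2\le s$. For $q=2$, equality is attained for every $d\ge1$.

Part (a) covers every valid $m$-directional context set whose directions are fixed sequences of offsets in a signal or image. Part (b) covers any rule for merging or quantizing contexts. For (a) we use matrix rank to bound the size of a partition into product sets, as in communication complexity [8]. For (b) we use Ruzsa's inequality [9]: if $A,B\subset\mathbb R^j$ are finite, $|A|\ge|B|$, and $A+B$ lies in no hyperplane, then $|A+B|\ge|A|+j|B|-j(j+1)/2$.

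*Proof of Theorem 2.5:* We first reduce to $D=1$. Put $W=\Gamma\cup\{0\}$. Resetting symbols in lexicographic order gives the analogue of (2). Each log-odds function is thus the change, caused by the symbol at the origin, in the sum of all translates of a function on $\mathcal X^W$. This change involves only sites in $W-W$. Relabel the sites by an additive map $\mathbb Z^D\to\mathbb Z$ that is injective on $W-W$. The log-odds functions become members of $\mathcal G$, their linear relations are unchanged, and classes obtained by fixing symbols become product sets.

Now let $V\subset\mathcal G$ be any finite-dimensional space containing the constants, and put $e=\dim V/(q-1)$. Truncate pasts and futures to a sufficiently large common length. Let $g_V$ be the array whose entry in row $x$ and column $y$ is the linear map $G\mapsto G(x,y)$ from $V$ to $\mathbb R^{q-1}$. No nonzero $G$ vanishes on a whole row or column, so
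$$\text{every row and every column of }g_V\text{ takes at least }e\text{ values.}\tag{6}$$
Let $\sigma(V)$ be the number of values of $g_V$. Let $M_v$ be the indicator matrix of the value $v$, and put $\rho(V)=\sum_v\operatorname{rank}M_v$. For the space in the theorem we have $\sigma(V)\le s$, and in case (a) also $\rho(V)\le s$. We prove by induction on $\dim V$ that
$$\rho(V)\ge e^2,\qquad\sigma(V)\ge e(e+1)/2 .$$

If $V$ consists of constants, then $e=\rho=\sigma=1$. Otherwise, let $u$ be a longest core among all members of $V$. Let $V'$ be the proper subspace on which all $\theta_{aub}$ vanish, and put $e'=\dim V'/(q-1)$ and $j=\lceil e-e'\rceil$. Set $x^a=\cdots00au$ and $y^b=ub00\cdots$. By Lemma 2.2, for all $x$ and $y$,
$$g_V(x^a,y)=g_V(x^0,y)+\xi_a,\qquad g_V(x,y^b)=g_V(x,y^0)+\eta_b,\tag{7}$$
where $\xi_a(G)=(\theta_{auc})_{c\ne0}$ and $\eta_b(G)=(\theta_{cub})_{c\ne0}$.

Each of these maps has rank at most $q-1$, and each of the two families has common kernel $V'$. Each family therefore spans a space of dimension at least $j$. Choose sets $A,B\subseteq\mathcal X$ of size $j+1$, both containing $0$, such that the $\xi_a$, $a\in A\setminus\{0\}$, are linearly independent, and likewise the $\eta_b$, $b\in B\setminus\{0\}$.

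Group the values $v$ of $g_V$ by their restriction $v'$ to $V'$. Adding $\xi_a$ or $\eta_b$ preserves the group. Fix a group, and let $E$ be the sum of the row spaces of its matrices $M_v$. We compare $\dim E$ with the ranks for $V$ and for $V'$.

Suppose that $h$ values of the group occur in row $x^0$. For each such value $v$, let $f_v$ be row $x^0$ of $M_v$. By (7), $f_v$ is also row $x^a$ of $M_{v+\xi_a}$. In the external direct sum of the row spaces, let $f_{a,v}$ denote $f_v$ placed in the summand indexed by $v+\xi_a$, for $a\in A$. Vectors placed in the same summand come from different $v$, and so have disjoint supports. Hence all the $f_{a,v}$ are linearly independent. The $jh$ differences $f_{a,v}-f_{0,v}$ lie in the kernel of the summation map onto $E$, so
$$\sum_{v\text{ in the group}}\operatorname{rank}M_v\ge\dim E+jh.\tag{8}$$

The rows of $M_{v'}=\sum_vM_v$ lie in $E$, so $\dim E\ge\operatorname{rank}M_{v'}$. Suppose that the group contains a value $v=g_V(x,y^0)$ from column $y^0$, and restrict all vectors to the columns $y^b$, $b\in B$. Row $x$ of $M_{v+\eta_b}$ becomes the $b$-th unit vector, whereas every row of $M_{v'}$ becomes constant. For such a group, therefore,
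$$\dim E\ge\operatorname{rank}M_{v'}+j.\tag{9}$$
By (6), the numbers $h$ sum to at least $e$, and at least $e'$ groups meet column $y^0$. Summing over the groups yields
$$\rho(V)\ge\rho(V')+j(e+e')\ge e'^2+(e-e')(e+e')=e^2 .$$

For $\sigma$, each group meeting column $y^0$ has at least $j+1$ members. The group of $g_V(x^0,y^0)$ contains a translate of $\{\xi_a+\eta_b:a\in A,\ b\in B\}$. Project linearly onto $\mathbb R^j$, injectively on the span of each of the two summands. Ruzsa's inequality shows that this group has at least $(j+1)(j+2)/2$ members. Hence
$$\sigma(V)\ge\sigma(V')+e'j+\frac{j(j+1)}2\ge\frac{(e'+j)(e'+j+1)}2\ge\frac{e(e+1)}2 .$$

Finally, for $q=2$ the independent functions $G_1,G_{11},\ldots,G_{1^d}$ depend only on the unordered pair of lengths of the runs of ones adjacent to the origin, each capped at $d-1$. There are $d(d+1)/2$ such pairs. □

## III. Uni-directional versus bi-directional size

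In [10], it is shown that reversing a tree source in time, or closing its tree to a finite-state machine, can square its size. We use the same closure to compare the two kinds of context set. For a local source $P$, let $t(P)$ be the smallest number of leaves in a context tree for $P$, and let $s(P)$ be the smallest $|\mathcal S|$ with $P\in\mathcal M(\mathcal S)$.

*Theorem 3.1:* Every local source satisfies $t(P)\le s(P)\le t(P)^4$. For each $q$, each bound is attained up to a constant factor by sources with arbitrarily large $t(P)$.

*Proof of Theorem 3.1:* Let $P\in\mathcal M(\mathcal S)$, and let $F$ be the set of substrings of the cores of $G_P$. By (4), each member of $F$ is a prefix of a member of $\mathcal L$ and a suffix of a member of $\mathcal R$. Hence, using (3),
$$F\text{ has at most }\min(|\mathcal L|,|\mathcal R|)\le\sqrt{|\mathcal S|}\text{ members of each length.}\tag{10}$$
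All these lengths are less than $|\mathcal R|$, so $\tau(F)\le1+(q-1)|\mathcal L||\mathcal R|\le|\mathcal S|$.

By (1), the probability of a long continuation $v$ of a past $x$ is proportional, as a function of $v$, to
$$\nu(\text{last }k\text{ symbols of }v)\,\exp\sum_w\theta_w\,\#\{\text{occurrences of }w\text{ in }xv\text{ ending in }v\}.\tag{11}$$
An occurrence that begins in $x$ uses a suffix $au$ of $x$ with $u\in F$. Its presence is decided by the shortest suffix of $x$ outside $F$. Thus $F$ is the set of internal nodes of a context tree for $P$, and $t(P)\le s(P)$.

Next, let $I$ be the set of internal nodes of a smallest context tree. If $I$ is empty, then $s(P)=1$. Otherwise $G_P=\sum\ln P(b|au)\,G_{aub}$, summed over the leaves $au$, which have $u\in I$, and the symbols $b$. The substring closure $F'$ of $I$ has at most $|I|^2$ members. By (5), $s(P)\le\tau(F')^2\le\tau(I)^4=t(P)^4$.

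For sharpness of the upper bound, fix $h\ge2$. Let the next symbol be uniform except after $1^h0^h$ or $0^h1^h$, where it has a positive law $p$ with $p(0),p(1)\ne1/q$. Then $t(P)=O(h)$, and
$$G_P=\sum_b\ln(qp(b))\,\big(G_{1^h0^hb}+G_{0^h1^hb}\big).$$
Consider $x=\cdots001^\alpha0^i$ and $y=0^j1^\beta00\cdots$, with $h/2\le i,j<h$ and $1\le\alpha,\beta<h$.

Replace $y$ by $0^j11\cdots$. An affected occurrence covering the origin contains $01$ followed by a further symbol, so it must be of the form $0^h1^hb$. Exactly one is created when the origin carries $0$, namely $0^h1^{h+1}$, and none when it carries $1$. None is destroyed. Thus $G_P$ changes, and the context of $(x,y)$ must have $|\mathbf s_r|>j+\beta$. Similarly, replacing $x$ by $\cdots110^i$ creates only an occurrence of $1^h0^{h+1}$, and only when the origin carries $0$. Hence $|\mathbf s_\ell|>i+\alpha$. The context therefore determines $(\alpha,i,j,\beta)$, and $s(P)\ge\lfloor h/2\rfloor^2(h-1)^2$.

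For sharpness of the lower bound, let $G_P=G_w$ with $w=1^h0^h$. It suffices to decide, for each $p$, whether $x$ ends with $w_1^{p-1}$ and $y$ begins with $w_{p+1}^{2h}$. Reading outward, compare $x$ with $1^h0^{h-1}$ and $y$ with $1^{h-1}0^h$, each up to the first mismatch. This gives $O(h^2)$ contexts and decides the cases $p=1$ and $p=2h$.

Every other case is confined to the single context $(10^i,1^j0)$, where $i=\max(p-h-1,0)$ and $j=\max(h-p,0)$, and is decided there by at most $2h$ further splits. Only $p=h$ and $p=h+1$ share a context, which needs $O(h^2)$ parts. Hence $s(P)=O(h^2)$.

On the other hand, for $1\le i<h$, compare pasts ending in $1^h0^i$ and in $01^{h-1}0^i$. In (11), continuations beginning with $1$ have equal weights for the two pasts. Those beginning with $0$ have strictly larger total weight for the first. The next-symbol laws differ, so every suffix of $1^{h-1}0^i$ is an internal node of every context tree for $P$. Hence $t(P)\ge(h-1)^2$. □

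## IV. Application to compression

Let $\mathcal M_s$ be the union of $\mathcal M(\mathcal S)$ over all valid bi-directional sets with $|\mathcal S|\le s$, with no restriction on context length. By Shtarkov's formula [11], its minimax pointwise regret in bits is
$$r_n(s)=\log\sum_{z^n}\sup_{P\in\mathcal M_s}P(z^n).$$
Theorem 2.3 alone does not bound $r_n(s)$ by order $\sqrt s\log n$, since describing $\mathcal S$ takes order $s$ bits. Passing to a context tree does not help either, since by Theorem 3.1 it may need order $s$ leaves. The next lemma shows that a much shorter description suffices.

*Lemma 4.1:* For each $s$ there are at most $(4s)^{\sqrt s}$ lists, each of at most $(q-1)\sqrt s$ functions $\sum_wc_wG_w$ with $|w|\le\sqrt s$, such that:

(i) for every valid $\mathcal S$ with $|\mathcal S|\le s$, the space $V(\mathcal S)$ lies in the span of one list;

(ii) for each listed function, the statistic $\sum_wc_wN_w(z^n)$ takes at most $n+1$ values.

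*Proof of Lemma 4.1:* By (3), after reversing time if necessary, $\tau(\mathcal R)\le\sqrt s$. Each leaf $v$ of $\mathcal R$ is the right string of some context. Choose a past $x_v$ ending with the left string of that context. Call $G$ *flat* if, for every leaf $v$, $G(x_v,y)$ is constant over the futures $y$ beginning with $v$. Every member of $V(\mathcal S)$ is flat.

For each $w=aub$ with $a,b\ne0$ and $u\in\mathcal R$, we construct a flat function whose longest term is $G_w$. Put $m=|w|$, and let $\ell_p(x)$ be the length of the longest common suffix of $x$ and $w_1^{p-1}$. Set $C_0=0$ and $C_1=1$. For $2\le p\le m$, set
$$C_p=\begin{cases}C_{p-\ell_p(x_v)-1}&\text{if a leaf }v\text{ is a proper prefix of }w_{p+1}^m,\\0&\text{otherwise.}\end{cases}$$
All $C_p$ lie in $\{0,1\}$. Define
$$\Phi_w=\sum_{p=1}^m(C_p-C_{p-1})\,G_{w_p^m}.$$
Sort the occurrences covering the origin of $xcy$ by the position of $w$ that falls on the origin. Their total weight in $\Phi_w$ telescopes to
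$$\sum_{p=1}^m\big(C_p-C_{p-\ell_p(x)-1}\big)\,1(c=w_p)\,1(y\text{ begins with }w_{p+1}^m).$$
If no leaf is a proper prefix of $w_{p+1}^m$, as is the case for $p=1$, then the last indicator depends only on the leaf of $y$. If a leaf $v$ is a proper prefix, then the term vanishes unless $y$ begins with $v$, and its coefficient vanishes at $x=x_v$. Thus $\Phi_w$ is flat.

By Lemma 2.2, a longest core $u$ of a flat function lies in $\mathcal R$. Subtracting $\sum_{a,b\ne0}\theta_{aub}\Phi_{aub}$ removes this core, introduces only shorter ones, and preserves flatness. Hence the $\Phi_w$ and the $G_a$, $a\ne0$, span all flat functions. They form a list of length $(q-1)\tau(\mathcal R)$, with strings of length at most $|\mathcal R|+1\le\sqrt s$. This proves (i).

The suffixes of $w$ that end at a given site of $z^n$ have total coefficient $C_m-C_p$ for some $p$. This equals $C_m$ or $C_m-1$, which proves (ii) for $\Phi_w$. For $G_a$ it is immediate.

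It remains to count the lists. Preorder traversal gives a prefix code for the tree $\mathcal R$ of length at most $2\sqrt s-1$, and one more bit specifies the time direction. The construction depends on $x_v$ only through its longest suffix that is also a suffix of some $au$ with $a\ne0$ and $u\in\mathcal R$. This leaves at most $1+(q-1)|\mathcal R|^2\le s$ possibilities for each of at most $\sqrt s$ leaves. □

*Theorem 4.2:* For all $n$ and $s$,
$$r_n(s)\le\sqrt s\,\big[(q-1)\log(n+1)+\log(4q^2s)\big].$$
For $0<\epsilon\le1$, $n\ge n_0(q,\epsilon)$, and $s\le n^{2-\epsilon}$, we also have $r_n(s)\ge\frac{\epsilon}{7q}\sqrt s\log n$.

*Proof of Theorem 4.2:* Put $k=\lfloor\sqrt s\rfloor$. The upper bound is trivial if $n<k$. Otherwise, fix a list from Lemma 4.1. Classify the strings $z^n$ by their first $k$ symbols, their last $k$ symbols, and the listed statistics. By (1), every source whose log-odds function lies in the span of the list is uniform within each class. Each class therefore contributes at most $1$ to the Shtarkov sum of these sources. There are at most $q^{2k}(n+1)^{(q-1)\sqrt s}$ classes, and summing over the lists gives the upper bound.

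For the lower bound, choose $k$ so that $K=q^k\le\sqrt s<qK$. All positive chains of order $k$ belong to $\mathcal M_s$. Divide $z^n$ into $B=\lfloor n/(k+1)\rfloor$ blocks of length $k+1$, and put $M=\lfloor B/(4K)\rfloor\ge n^{\epsilon/2-o(1)}$. Consider the chains with
$$P(0|u)=1/q+\zeta_u,\qquad P(1|u)=1/q-\zeta_u\qquad(u\in\mathcal X^k),$$
and all other transition probabilities equal to $1/q$. Here each $\zeta_u$ is a multiple of $2M^{-1/3}$ in $[0,1/(2q(k+1))]$.

Given the past, a block begins with $u$ with probability at least $1/(2K)$. The final symbols of successive such blocks are independent with law $P(\cdot|u)$. Consider the event that every $u$ begins at least $M$ blocks, and that the frequency of a final $0$ among the first $M$ of them differs from $P(0|u)$ by less than $M^{-1/3}$. By the Chernoff and Hoeffding bounds, this event fails with probability at most $K(e^{-M/4}+2e^{-2M^{1/3}})=o(1)$. The events for different chains are disjoint, so for large $n$
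$$r_n(s)\ge K\log\frac{M^{1/3}}{4q(k+1)}-1\ge\big(\epsilon/6-o(1)\big)K\log n .$$
Since $K>\sqrt s/q$, the claim follows. □

## V. Application to denoising

A stationary clean process $X$ passes through a known memoryless channel $\mathbf\Pi$, producing $Z$. We assume that $\mathbf\Pi$ is invertible with all entries at least $\delta>0$, and we measure reconstruction by a loss matrix $\mathbf\Lambda$. The DUDE [12] and its variable-length version [2] estimate the law of each noisy symbol from counts in its two-sided context. Such counts are informative only when the contexts recur.

Obtaining two-sided estimates from one-sided models instead was proposed by Yu and Verdú [13], and by Su and Weissman [14]. The results above give this approach a guarantee that allows far more contexts than observations.

*Theorem 5.1:* There is a polynomial-time denoiser, depending only on $\mathbf\Pi$ and $\mathbf\Lambda$, with the following property. If the law of $Z$ is in $\mathcal M_s$ and $n\ge2$, its expected loss per symbol exceeds that of the optimal denoiser for the law of $X$ by at most
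$$C(\mathbf\Pi,\mathbf\Lambda)\,\frac{s^{1/4}(\log n)^{3/2}}{\sqrt n}.$$

*Proof of Theorem 5.1:* Let $P$ be the law of $Z$, and put $k=\lceil(4/\delta)\ln n\rceil$. We may assume $s\le n^2$ and $n>2k$. Every string of length $k$ has probability at most $(1-\delta)^k\le n^{-4}$.

Let $Q$ be uniform on the first $k$ symbols. Thereafter, let it be the context-tree weighting mixture [15] of depth $k$, with add-one estimators at the leaves. A tree with $\tau$ leaves has prior weight at least $2^{-2\tau}$, and each estimator has regret at most $(q-1)\log(n+1)$.

Take $F$ from the proof of Theorem 3.1, and consider the tree whose internal nodes are the members of $F$ shorter than $k$. By (10), it has $\tau\le1+(q-1)k\sqrt s$ leaves. A leaf outside $F$ determines the true next-symbol law. At most $\sqrt s$ leaves lie in $F$, all of length $k$, and to these we assign the uniform law. Comparing $Q$ with this tree model gives
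$$D(P^n\|Q)\le k\log q+2\tau+\tau(q-1)\log(n+1)+\sqrt s\,n^{-3}\log q=:R,$$
where $R=O(\sqrt s\log^2n)$.

For $k<i\le n-k$, define $\hat\gamma_i(a)\propto Q(z_1^{i-1}az_{i+1}^{i+k})$, which is computable in polynomial time and does not depend on $z_i$. Define $\tilde\gamma_i$ in the same way from $P$. Let $\Delta_j$ be the expected divergence between the laws of $Z_j$ given $Z^{j-1}$ under $P$ and $Q$. The chain rule gives
$$\sum_j\Delta_j\le R,\qquad E\,D(\tilde\gamma_i\|\hat\gamma_i)\le\Delta_i+\cdots+\Delta_{i+k}.$$
By the Pinsker and Cauchy–Schwarz inequalities,
$$\sum_iE\|\tilde\gamma_i-\hat\gamma_i\|_1\le\sqrt{2n(k+1)R}.\tag{12}$$
Let $\gamma_i$ be the true law of $Z_i$ given the other $n-1$ observations. It equals $\tilde\gamma_i$ whenever both strings of the context at $i$ have length at most $k$. This fails with probability at most $sn^{-4}\le n^{-2}$.

Given the other observations, $X_i$ has law $\gamma_i\mathbf\Pi^{-1}$. A reconstruction $f(Z_i)$ then has conditional expected loss
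$$\sum_{a,z}(\gamma_i\mathbf\Pi^{-1})[a]\,\Pi(a,z)\,\Lambda(a,f(z)).$$
The optimal denoiser minimizes this expression over $f$. Our denoiser minimizes it with $\hat\gamma_i$ in place of $\gamma_i$, which is the decision rule of [12] applied to $\hat\gamma_i$. The expression is linear in $\gamma_i$ with bounded coefficients, so the excess loss is $O(\|\gamma_i-\hat\gamma_i\|_1)$. The $2k$ boundary sites contribute $O(k)$ in total. The theorem now follows from (12) on dividing by $n$. □

In particular, the excess loss vanishes whenever $s=o(n^2/\log^6n)$. We remark that this guarantee rests on a stochastic model for the noisy data, as in [13], whereas the guarantees of [12] also cover individual clean sequences.
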